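\documentclass{article}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\G}{\mathbf{G}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\Agt}{\mathsf{Agt}}
\newcommand{\Loc}{\mathsf{Loc}}
\newcommand{\init}{l_{\mathsf{init}}}
\newcommand{\Act}{\mathsf{Act}}
\newcommand{\Obs}{\mathsf{Obs}}
\newcommand{\obs}{\mathsf{obs}}
\newcommand{\last}{\mathsf{last}}
\newcommand{\safe}{\mathsf{S}}
\newcommand{\kn}{\mathsf{kn}}
\newcommand{\tp}{\mathsf{tp}}
\newcommand{\tow}{\mathsf{tow}}
\newcommand{\cell}{\mathsf{cell}}
\newcommand{\ctr}{\mathsf{ctr}}
\newcommand{\rod}{\mathsf{rod}}
\newcommand{\defstyle}[1]{\textbf{#1}}

\title{The Order of Knowledge Needed by Multi-Agent Teams\\ to Stay Safe Against Nature}
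\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Gurov, Goranko and Lundberg defined knowledge-based strategies of every finite order for teams playing against Nature, by iterating a multi-agent subset construction. We ask how the order that a team needs depends on how long it has to hold out. For a finite game with a safety objective, let $\kappa(T)$ be the least order at which the team can stay safe for $T$ rounds. We determine exactly which functions arise in this way, in the basic setting where strategies are deterministic and the agents neither observe each other's actions nor know each other's strategies. A function $f$ on the horizons $T\geq 3$ arises if and only if it is non-decreasing and either (a)~it is eventually constant, or (b)~it lies between $\log^* T-O(1)$ and $2^{O(T)}$, and the inequalities $f(T)\leq j$ can be verified in nondeterministic time $2^{O(T)}$. Each such function is attained, value for value, by a two-agent game with perfect distributed knowledge. In case~(b) the game can be chosen so that memory is a poor substitute for knowledge: for large $T$, a team whose order falls short of $\kappa(T)$ by a fixed constant needs $2^T$ additional memory states per agent.
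\end{abstract}

\textbf{Keywords:}
multi-agent games, imperfect information, higher-order knowledge, safety objectives, finite horizon, nondeterministic exponential time

\section{Introduction}
\label{sec:intro}

This paper is about the depth of nested knowledge that a team needs in order to stay out of trouble, and about how that depth grows with time. The setting is that of Gurov, Goranko and Lundberg~\cite{GGL}. A team plays on a finite graph against Nature, each agent sees only part of the current location, and there is no communication. An agent with a knowledge-based strategy of order~1 acts on the set of locations it considers possible. At order~2 it also takes into account what the others may know, and so on. These knowledge states are computed by iterating the \emph{multi-agent knowledge-based subset construction} (MKBSC).

\paragraph{Motivation}
Every iteration of the MKBSC can cost an exponential, so the order of knowledge is the main resource in the synthesis method of~\cite{GGL}. That method looks for an order at which the team wins for good. Even when there is none, higher orders may do better than lower ones, by keeping the team safe for longer. A designer who needs a guarantee for $T$ rounds will then want to know the least sufficient order, $\kappa(T)$. We call $\kappa$ the \emph{order function} of the game, and ask:
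\begin{center}
\emph{Which functions are the order functions of finite games?}
\end{center}
Since the whole function is generated by one finite graph, one might expect a short list of possible growth rates. We show instead that, between two explicit bounds, the only restriction besides monotonicity is a computational one.

\paragraph{Approach}
We keep the basic assumptions of~\cite{GGL}, called there the case (NN): agents do not see each other's actions, and their knowledge is computed without reference to each other's strategies. Strategies are deterministic. To realise a given function $f$, we build a game in which the team chooses the difficulty of its own task. It names a number $p$, must exhibit a certificate that $f(T)\leq p$, and must pass a test that requires knowledge of order exactly~$p$. The main technical point is to arrange that exhibiting the certificate never requires a higher order than passing the test.

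\paragraph{Contributions}
Our main result (Theorem~\ref{thm:main}) is that a function $f$, defined for $T\geq3$, is the order function of a finite game if and only if it is non-decreasing and either is eventually constant or satisfies the following conditions:
\begin{enumerate}
\itemsep0em
\item $f(T)\geq\log^*T-O(1)$;
\item $f(T)\leq 2^{O(T)}$;
\item the relation $f(T)\leq j$, with $T$ in unary and $j$ in binary, is in the complexity class $\mathsf{NE}$.
\end{enumerate}
The conditions are necessary for any number of agents. The realisation is exact at every $T\geq 3$, and uses two agents with perfect distributed knowledge.

Second, we show that the need for high orders does not come from denying the agents a small amount of memory. If $f$ is not eventually constant, the game can be chosen so that, for large $T$, lowering the order by a fixed constant costs each agent $2^T$ memory states (Theorem~\ref{thm:memory}).

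Among the consequences are a game in which each further order buys exactly one round, a game in which each further round doubles the order, and a fixed game for which deciding whether order $j$ suffices for $T$ rounds, both given in binary, is 2NEXPTIME-complete.

\paragraph{Related work}
We know of no earlier description of the possible order functions. The construction draws on consensus games~\cite{BvdB}, on the tiling argument for Dec-POMDPs~\cite{BGIZ}, and on the idea of nested counters~\cite{Stockmeyer}. These debts are set out in Section~\ref{sec:related}.

\paragraph{Structure}
Section~\ref{sec:informal} illustrates the problem and Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:necessity} proves that the conditions are necessary, and Section~\ref{sec:realisation} that they are sufficient. Section~\ref{sec:memory} deals with additional memory. Sections~\ref{sec:discussion}--\ref{sec:conclusion} discuss consequences, earlier work and open questions.

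\section{Order of knowledge and length of play}
\label{sec:informal}

The following scenario shows how a short play can call for very deep knowledge.

\begin{example}
\label{ex:relay}
Nature shows a bit $b$ to two agents. It then deals a decimal number to each of them, one digit per round and least significant digit first, so that after $n$ digits the numbers differ by at most one modulo $10^n$. An agent continues to see $b$ only as long as all its digits have been zero. Finitely many locations suffice for this, since Nature has little more to keep track of than a carry.

An agent holding $0$ sees $b$. An agent holding $1$ does not, but its first-order knowledge contains a location in which its partner holds $0$ and sees $b$. An agent holding $2$ knows what its partner would know when holding $1$. In general, an agent holding $p\leq 10^n/2$ can read $b$ off its knowledge of order $p$, and not off its knowledge of any lower order. Lemma~\ref{lem:counters} below is the formal version of this observation.
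\end{example}

The example leaves two difficulties. First, to obtain a prescribed function $f$ we should ask for $b$ at the position $p=f(T)$, and a finite graph cannot in general compute this position. The computation has to be delegated to the agents, who may use only knowledge of order $f(T)$ to carry it out. Second, the example collapses if an agent is given one bit of memory in which to keep~$b$. Sections~\ref{sec:realisation} and~\ref{sec:memory} overcome these difficulties in turn.

\section{Preliminaries on games and knowledge-based strategies}
\label{sec:prelim}

\subsection{Games and histories}

A \defstyle{game} is a finite multi-agent game with imperfect information against Nature (MAGIIAN) in the sense of~\cite{GGL}, that is, a tuple $\G=(\Agt,\Loc,\init,\Act,\Delta,\Obs)$. Here $\Loc$ is a set of locations containing $\init$, the set $\Act=\prod_{i\in\Agt}\Act_i$ consists of the action profiles, and $\Delta\subseteq\Loc\times\Act\times\Loc$ is the transition relation, whose nondeterminism is resolved by Nature. Each agent $i$ has a partition $\Obs_i$ of $\Loc$ into observations, and $\obs_i(l)$ is the block containing $l$.

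A \defstyle{history} of length $t$ is a sequence $h=l_0\sigma_1l_1\ldots\sigma_tl_t$ with $l_0=\init$ that follows $\Delta$. We write $\last(h)$ for $l_t$. The \defstyle{view} of agent $i$ is the sequence of its own actions and observations along $h$, and $g\approx_i h$ means that $g$ and $h$ give $i$ the same view.

A game is \defstyle{jointly observable} if any two distinct locations are told apart by some agent. This implies the perfect distributed knowledge (PDK) condition of~\cite{GGL}. In such a game we identify a location with the tuple of its observations.

\subsection{The iterated MKBSC}

For $X\subseteq\Loc$, $a\in\Act_i$ and $o\in\Obs_i$, let
\[
\delta_i(X,a,o)=\{l'\in o\mid (l,\sigma,l')\in\Delta\text{ for some }l\in X\text{ and }\sigma\text{ with }\sigma(i)=a\}.
\]

\begin{definition}[MKBSC~\cite{GGL}]
\label{def:mkbsc}
The locations of the expansion $\G^\K$ are tuples $s=(s(i))_{i\in\Agt}$ of non-empty sets of locations of $\G$, and agent $i$ observes $s(i)$. Initially all components are $\{\init\}$. There is a transition $(s,\sigma,s')$ when:
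\begin{itemize}
\item[(a)] for each $i$ there is $o_i\in\Obs_i$ with $s'(i)=\delta_i(s(i),\sigma(i),o_i)$, and
\item[(b)] some $(l,\sigma,l')\in\Delta$ has $l\in\bigcap_i s(i)$ and $l'\in\bigcap_i s'(i)$.
\end{itemize}
Only reachable tuples are kept. We put $\G^{0\K}=\G$ and $\G^{(j+1)\K}=(\G^{j\K})^\K$.
\end{definition}

Every expansion is jointly observable. For a history $h$ of $\G$, let $K_i(h)=\{\last(g)\mid g\approx_ih\}$ and $K(h)=(K_i(h))_{i\in\Agt}$. Then
\begin{equation}
\label{eq:update}
\last(h)\in K_i(h)\subseteq\obs_i(\last(h)),\qquad
K_i(h\sigma l)=\delta_i(K_i(h),\sigma(i),\obs_i(l)).
\end{equation}
Hence, replacing the last location of every prefix $g$ of $h$ by $K(g)$ gives a history $h^\K$ of $\G^\K$, the \defstyle{lift} of $h$. By~\eqref{eq:update}, the views that an agent has of $h$ and of $h^\K$ determine each other.

Lifting $j$ times gives a history $h^{j\K}$. We write $\kn^j(h)$ for its last location, and $\kn^j_i(h)$ for agent $i$'s observation of that location. The latter is the \defstyle{order-$j$ knowledge} of $i$ after $h$. For $j=0$ it is the current observation, and for $j\geq1$ it is the memory state of the induced transducer of~\cite[Section~5.1]{GGL}. We shall use the following basic properties.

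\begin{lemma}
\label{lem:basic}
For every game, every agent $i$ and every $j\geq0$:
\begin{itemize}
\item[(i)] $\kn^{j+1}_i(h)$ determines $\kn^j_i(h)$;
\item[(ii)] $\kn^j_i(h\sigma l)$ is determined by $\kn^j_i(h)$, $\sigma(i)$ and $\obs_i(l)$;
\item[(iii)] if the game is jointly observable, then $\kn^{j+1}_i(h)=\{\kn^j(g)\mid g\approx_ih\}$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $\kn^{j+1}_i(h)=K_i(h^{j\K})$. Thus (i) is the first part of~\eqref{eq:update} for $\G^{j\K}$, and (ii) follows by induction on $j$ from (i) and the second part.

For (iii), we first show that in a jointly observable game every history of $\G^\K$ is a lift. Consider a transition $(K(h),\sigma,s')$, and take $o_i$, $l$ and $l'$ as in Definition~\ref{def:mkbsc}. No agent distinguishes $l$ from $\last(h)$, so these are equal. Since $l'\in s'(i)\subseteq o_i$, we have $o_i=\obs_i(l')$, and therefore $s'=K(h\sigma l')$. The assertion follows by induction on length. Applying it $j$ times, we see that the histories of $\G^{j\K}$ which give $i$ the same view as $h^{j\K}$ are exactly the $g^{j\K}$ with $g\approx_ih$.
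\end{proof}

\subsection{Order functions}

A strategy profile has \defstyle{order $j$} if the action of each agent $i$ after $h$ is a function of $\kn^j_i(h)$. These are the $j$-order knowledge-based profiles of~\cite{GGL}, with the memoryless observation-based profiles as order~0. By Lemma~\ref{lem:basic}(i), a profile of order $j$ also has order $j+1$.

Let $\safe\subseteq\Loc$ be a safety objective. A profile is \defstyle{$T$-safe} if every history of length at most $T$ that is consistent with it ends in $\safe$, and after every such history of length less than $T$ the prescribed actions enable a transition.

\begin{definition}[Order Function]
For $T\geq3$, let $\kappa(T)$ be the least $j$ for which there is a $T$-safe profile of order $j$, and let $\kappa(T)=\infty$ if there is no such $j$. We call $\kappa$ the \defstyle{order function} of $\G$ and $\safe$.
\end{definition}

Let $\tow(0)=1$ and $\tow(j+1)=2^{\tow(j)}$, and let $\log^*T$ be the least $j$ with $\tow(j)\geq T$. For any sequence $(x_j)$ of positive numbers and any $a\geq1$,
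\begin{equation}
\label{eq:tower}
x_{j+1}\leq2^{ax_j}\text{ for all }j\quad\Longrightarrow\quad 2ax_j\leq\tow(j+c)\text{ for some }c\text{ and all }j.
\end{equation}
This follows by induction once $c$ is so large that $2ax_0\leq\tow(c)$ and $2a\leq2^{\tow(c)/2}$. Recall that $\mathsf{NE}$ is the class of languages accepted in nondeterministic time $2^{O(n)}$ on inputs of length $n$.

\begin{definition}[Admissible Function]
A function $f:\{3,4,\ldots\}\to\mathbb{N}\cup\{\infty\}$ is \defstyle{admissible} if it is non-decreasing, and either it is eventually constant (possibly with value $\infty$) or there is an integer $c\geq1$ such that:
\begin{itemize}
\item[(A1)] $f(T)\geq\log^*T-c$ for all $T$;
\item[(A2)] $f(T)\leq2^{cT}$ for all $T$;
\item[(A3)] $\{(T,j)\mid f(T)\leq j\}\in\mathsf{NE}$, where $T$ is written in unary and $j$ in binary.
\end{itemize}
\end{definition}

\section{Restrictions on order functions}
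\label{sec:necessity}

We begin with the easier direction. It needs no assumption on the number of agents or on joint observability.

\begin{theorem}[Necessity]
\label{thm:necessity}
The order function of every game with a safety objective is admissible.
\end{theorem}

\begin{proof}
Clearly $\kappa$ is non-decreasing. Assume that it is not eventually constant, so that it is finite-valued and unbounded.

(A1) Fix a profile of order $j$, and call $(\last(h),\kn^j(h))$ the configuration of~$h$. It determines the prescribed actions and, by Lemma~\ref{lem:basic}(ii), the possible next configurations. If $\G^{j\K}$ has $x_j$ locations, there are at most $M_j=|\Loc|\,x_j$ configurations, and each one that is reachable under the profile is reached in fewer than $M_j$ rounds. Hence an $M_j$-safe profile of order $j$ is $T$-safe for all $T$. As $\kappa$ is unbounded, $T<M_{\kappa(T)}$ for every $T$. Since $x_{j+1}\leq2^{|\Agt|x_j}$, we can apply~\eqref{eq:tower} with $a=|\Agt|\,|\Loc|$ and obtain $T<\tow(\kappa(T)+c)$.

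(A2) Let $\mathcal H$ be the set of histories of length at most $T$ of the jointly observable game $\G^\K$, so that $|\mathcal H|\leq2^{O(T)}$. For each agent, partition $\mathcal H$ according to that agent's order-$j$ knowledge in $\G^\K$. The set $\mathcal H$ is closed under every $\approx_i$. By Lemma~\ref{lem:basic}(iii), the tuple of partitions for $j+1$ is therefore obtained from the tuple for $j$ by an operation that is independent of $j$ and takes time polynomial in $|\mathcal H|$. By Lemma~\ref{lem:basic}(i) the partitions can only become finer, so they are constant from $j=|\Agt|\,|\mathcal H|$ on.

The order-$(j+1)$ knowledge after $h$ in $\G$ is the order-$j$ knowledge after $h^\K$ in $\G^\K$. Thus, on histories of length at most $T$, no order allows more behaviours than the order $J=|\Agt|\,|\mathcal H|+1$. Hence $\kappa(T)\leq J$.

(A3) Given $T$ and $j$, compute as above the agents' partitions of the histories of $\G$ of length at most $T$ at order $\min(j,J)$. Guess an action for each block, and check $T$-safety by going through these histories. Apart from reading $j$, this takes time $2^{O(T)}$.
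\end{proof}

\section{Realising order functions}
\label{sec:realisation}

We now construct a game for every admissible function. We first reduce the task to designing a family of labelled graphs with local constraints.

\subsection{Puzzles}

Fix disjoint finite sets of \emph{headers} and \emph{letters}. We consider words consisting of a header followed by a string of letters, the \defstyle{body}. The length of the body is the \defstyle{size} of the word. Prefixes are always understood to include the header.

\begin{definition}[Puzzle]
A \defstyle{puzzle} consists of a prefix-closed set of such words, called \defstyle{vertices}; a labelling $\lambda$ of the vertices by a finite set $\Lambda$; a reflexive and symmetric \defstyle{adjacency} relation $\frown$ that relates only vertices of equal size; a finite non-empty set $A$ of \defstyle{answers}; and a \defstyle{constraint} $C\subseteq(\Lambda\times A)^2$. We require, for all vertices $x,y$ and letters $\gamma,\gamma'$:
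\begin{itemize}
\item[(P1)] $\lambda(x)$ determines the last symbol of $x$. Together with $\gamma$, it determines whether $x\gamma$ is a vertex and, if so, its label.
\item[(P2)] If $x\gamma\frown y\gamma'$ then $x\frown y$. When $x\frown y$, whether $x\gamma\frown y\gamma'$ is determined by $\lambda(x)$, $\lambda(y)$, $\gamma$ and $\gamma'$.
\item[(P3)] Distinct adjacent vertices have distinct labels.
\end{itemize}
\end{definition}

The \defstyle{$j$-type} of a vertex is defined by
\[
\tp^0(x)=\lambda(x),\qquad \tp^{j+1}(x)=\bigl(\tp^j(x),\ \{\tp^j(y)\mid y\frown x\}\bigr).
\]
A \defstyle{solution up to size $n$} assigns an answer $\alpha(x)$ to every vertex of size $1,\ldots,n$, so that $((\lambda(x),\alpha(x)),(\lambda(y),\alpha(y)))\in C$ whenever $x\frown y$. It has \defstyle{order $j$} if vertices of the same $j$-type get the same answer, even when their sizes differ.

The game of a puzzle has two agents, $0$ and $1$, each with action set $A$. Informally, Nature deals adjacent vertices to the agents, one symbol per round, and at some point asks for their answers. Formally, the locations are $\init$, $\mathsf{win}$, $\mathsf{lose}$, and the triples $(\lambda(x_0),\lambda(x_1),\phi)$ with $x_0\frown x_1$ and $\phi\in\{\mathsf{go},\mathsf{stop}\}$. In such a triple agent $i$ observes $(\lambda(x_i),\phi)$. Both agents recognise each of the other three locations. The transitions are these:
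\begin{itemize}
\item From $\init$, under any actions, Nature moves to $(\lambda(x_0),\lambda(x_1),\mathsf{go})$ for any adjacent $x_0,x_1$ of size $0$.
\item From $(\lambda(x_0),\lambda(x_1),\mathsf{go})$, under any actions, Nature moves either to $\mathsf{win}$ or to any $(\lambda(x_0\gamma_0),\lambda(x_1\gamma_1),\phi)$ with $x_0\gamma_0\frown x_1\gamma_1$.
\item From $(\ell_0,\ell_1,\mathsf{stop})$, the actions $(a_0,a_1)$ lead to $\mathsf{lose}$ if $((\ell_0,a_0),(\ell_1,a_1))\notin C$, or if $\ell_0=\ell_1$ and $a_0\neq a_1$. Otherwise they lead to $\mathsf{win}$.
\item The locations $\mathsf{win}$ and $\mathsf{lose}$ are absorbing.
\end{itemize}
The objective is to avoid $\mathsf{lose}$. The game is jointly observable, and both agents observe the objective.

By (P1) and (P2), the second clause does not depend on the choice of $x_0\frown x_1$ with the given labels. Thus a history of length $n+1$ that ends in a triple is given by a pair $x_0\frown x_1$ of size $n$, a flag $\phi$, and an arbitrary sequence of action profiles. We say that it \defstyle{deals} $x_i$ to agent $i$. By (P1), the observations of agent $i$ amount to exactly $x_i$ and $\phi$.

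If an agent's actions are a function of its view, then the action it takes at $\mathsf{stop}$ depends only on the vertex dealt to it. We call this action its answer at that vertex.

\begin{lemma}[Knowledge and Types]
\label{lem:puzzle}
In the game of a puzzle:
\begin{itemize}
\item[(i)] two histories ending in triples give agent $i$ the same order-$j$ knowledge if and only if they have the same flag and deal to $i$ vertices of the same $j$-type;
\item[(ii)] a profile is $T$-safe if and only if the two agents give the same answers at all vertices of size $1,\ldots,T-2$, and these answers form a solution.
\end{itemize}
Consequently, $\kappa(T)$ is the least order of a solution up to size $T-2$.
\end{lemma}

\begin{proof}
(i) We use induction on $j$, for both agents at once. The case $j=0$ is the definition of the observations. By Lemma~\ref{lem:basic}(iii),
\[
\kn^{j+1}_0(h)=\{\kn^j_0(h)\}\times\{\kn^j_1(g)\mid g\approx_0h\}.
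\]
The histories $g\approx_0h$ have the flag of $h$, and the vertices they deal to agent $1$ are exactly the neighbours of $x_0$. The induction hypothesis now gives the claim for agent~$0$. Agent $1$ is symmetric.

(ii) Whatever the profile, Nature can deal any adjacent pair of size $n\geq1$ and stop. Wrong answers then lead to $\mathsf{lose}$ in round $n+2$, and there is no other way to lose. By reflexivity and (P3), the test for equal labels says precisely that the two agents agree at each vertex.
\end{proof}

\subsection{Cells, counters and probes}
\label{subsec:graph}

Our graph has three integer parameters: $B\geq3$, $k\geq1$ and $N_0\geq3$. Numerals are written with the least significant digit first. A numeral of length $n$ in base $B$ denotes an element of $\{0,\ldots,B^n-1\}$, with arithmetic modulo $B^n$, and likewise in base $B^k$. The \defstyle{summary} of a numeral records its first and last digits (if any), whether all its digits are zero, and whether all are maximal.

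There are three kinds of vertices, and every label records the kind. Cells will carry the certificate, counters will implement Example~\ref{ex:relay}, and probes will let an agent identify its cell from knowledge of very low order.

\paragraph{Cells}
The body of $\cell(r,p)$ consists of a numeral $r$ in base $B^k$ (the row) and a numeral $p$ in base $B$ (the column), written in parallel. It is thus a word over the alphabet $\Sigma$ of pairs of digits. All cells have the same header. The label contains the two summaries, and the whole body if its length is at most $N_0$.

\paragraph{Counters}
The header of $\ctr_b(p)$ contains a bit $b$, and its body is a numeral $p$ in base $B$. The label contains the summary of $p$. It contains $b$ if and only if $p=0$.

\paragraph{Probes}
The header of a probe contains a \emph{level} in $\mathbb Z_3$ and a \emph{tag} in $\Sigma$. Its body is a word in $\square^*(\Sigma\times\Sigma)^*\square^*$, where $\square$ is a blank. The non-blank positions form an interval $I$, the \emph{support}. On $I$, the two tracks spell words $u$ and $v$ over $\Sigma$, called the \emph{text} and the \emph{index}. The label contains the header, the last letter (if any), and the text if its length is at most $N_0$.

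A \defstyle{child} of this probe is a probe of the same size whose level is greater by one, whose support $J$ is contained in $I$, whose text is $v|_J$, and whose tag, if $J\neq\varnothing$, is the letter of $u$ at position $\min J$. The index of a child is unrestricted.

\medskip
Two vertices of the same size are adjacent if they are equal or if, in either order, they are:
\begin{itemize}
\itemsep0em
\item[(E1)] $\cell(r,p)$ and $\cell(r+1,p)$, or $\cell(r,p)$ and $\cell(r,p+1)$;
\item[(E2)] $\ctr_b(p)$ and $\ctr_b(p+1)$;
\item[(E3)] $\ctr_b(p)$ and $\cell(0,p)$;
\item[(E4)] a probe and one of its children;
\item[(E5)] a cell and a probe whose text is the body of that cell.
\end{itemize}

\begin{lemma}
\label{lem:local}
These vertices, labels and adjacencies satisfy (P1)--(P3).
\end{lemma}

\begin{proof}
All the data in the labels can be updated letter by letter. In particular, the bit of a counter is needed only while all digits have been zero. A probe can be extended by a non-blank letter exactly when its text is empty or its last letter is non-blank. This gives (P1).

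At size $0$ the label determines the vertex. At positive sizes, the kinds, levels and first digits of two adjacent vertices show whether they are equal and, if not, which relation holds and in which direction. This gives (P3).

Each relation passes to prefixes. Kinds, levels and first digits do not change when a vertex of positive size is extended, so for (P2) it remains to see when a given relation is preserved by appending letters. For equality, (E3) and (E5), this is a condition on the new letters alone. For (E1) and (E2) it also depends on whether a carry is pending, which the summaries show. For (E4), a non-blank new letter of the child requires a non-blank new letter of the parent, whose index component equals the child's text component. If the child's text was empty until now, the parent's text component must also equal the child's tag. These conditions involve only the labels and the new letters.
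\end{proof}

\subsection{What the types reveal}

For a numeral $p$ of length $n$ in base $B$, put $\|p\|=\min(p,B^n-p)$.

\begin{lemma}[Counters]
\label{lem:counters}
For counters of positive size:
\begin{itemize}
\item[(i)] if $j<\|p\|$, then $\ctr_0(p)$ and $\ctr_1(p)$, taken of the same size, have the same $j$-type;
\item[(ii)] if $p\leq j$ and $\ctr_{b'}(p')$, of any size, has the same $j$-type as $\ctr_b(p)$, then $p'=p$ and $b'=b$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We use induction on $j$. Since $p\neq0$, the labels agree. The neighbours of $\ctr_b(p)$ are $\cell(0,p)$, which does not depend on $b$, and the counters $\ctr_b(p')$ with $p'\in\{p-1,p,p+1\}$. These satisfy $\|p'\|\geq\|p\|-1$, so the induction hypothesis applies to them.

(ii) We use induction on $p$. If $p=0$, the label shows this and shows $b$. Otherwise $p'\neq0$, and $p$ and $p'$ have the same first digit. As $B\geq3$, the predecessor of each of the two counters is its only counter neighbour with first digit $p-1 \bmod B$. The two predecessors therefore have the same $(j-1)$-type, and the induction hypothesis applies.
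\end{proof}

Counters release information as slowly as possible. Probes release it quickly, gaining an exponential with each order. Put $N_{j+1}=2^{N_j-1}$. Call a probe \defstyle{$j$-legible} if every probe with the same $j$-type, of any size, has the same text.

\begin{lemma}[Probes]
\label{lem:probes}
Every probe whose support has at most $N_j$ positions can be made $j$-legible by changing only its index.
\end{lemma}

\begin{proof}
Informally, the index gives each position of the text a short address, and the children report which letter stands at which address.

Formally, we use induction on $j$. For $j=0$ the text is part of the label. Assume the claim for $j$, write $N=N_j$, and consider a probe with support $I$ and text $u$, where $|I|\leq2^{N-1}$. If $|I|\leq N$ we are done, since $j$-legible probes are $(j+1)$-legible. So let $|I|>N$.

A \emph{window} of a probe is a pair consisting of the text letter at the first position of $J$ and the restriction of the index to $J$, for some non-empty subinterval $J$ of the support with $|J|\leq N$. We claim that probes $x$ and $x'$ with the same $(j+1)$-type have the same windows. Given a window $(a,w)$ of $x$, the induction hypothesis provides a $j$-legible child $y$ of $x$ with tag $a$ and text $w$. Some neighbour $y'$ of $x'$ has the $j$-type of $y$. It is a probe whose level exceeds that of $x'$ by one, and hence is a child of $x'$. Its tag is $a$ and, by legibility, its text is $w$. So $(a,w)$ is a window of $x'$, and the claim follows by symmetry.

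Name three letters of $\Sigma$ as $0$, $1$ and $\#$. By de Bruijn's theorem~\cite{deBruijn}, there is a binary word of length $2^{N-1}+N-2$ in which each binary word of length $N-1$ occurs exactly once. As the index $v$, take its first $|I|-1$ letters followed by $\#$. No factor of length $N-1$ occurs twice in $v$.

Let a probe with text $u'$ and index $v'$ have the same windows. Then $v'$ has the same factors of length $N$ as $v$. Consecutive such factors of $v'$ overlap in $N-1$ letters, so they occur at consecutive positions of $v$. Thus $v'$ is a factor of $v$. It contains all $|I|-N+1$ distinct factors of length $N$ of $v$, so $v'=v$. Finally, at each position of $v$ there begins a factor of length at most $N$ that occurs nowhere else, namely one of length $N$ or one ending in $\#$. The corresponding window determines the text letter at that position. Hence $u'=u$.
\end{proof}

\begin{lemma}[Cells]
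\label{lem:cells}
Let $x$ be a cell of size $n$. If $n\leq N_0$, or if $j\geq1$ and $n\leq N_{j-1}$, then no other cell, of any size, has the $j$-type of $x$.
\end{lemma}

\begin{proof}
In the first case the label contains the body. In the second, Lemma~\ref{lem:probes} and (E5) give a $(j-1)$-legible probe adjacent to $x$. A cell with the same $j$-type as $x$ is adjacent to a probe with the same text, and so has the same body.
\end{proof}

\subsection{The characterisation}
\label{subsec:main}

A \defstyle{tile system} over a finite alphabet $\Omega$ has finitely many tiles, each bearing a letter of $\Omega$. It specifies which tiles may be horizontal neighbours, which may be vertical neighbours, and which are allowed along each of the four sides of a rectangle. Vertical neighbours must bear the same letter, so a valid tiling of a rectangle \emph{spells} a word, with one letter per column. We use the standard encoding of computations by tilings (see, e.g.,~\cite{vEB}) in the following form.

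\begin{lemma}[Tableau]
\label{lem:tiles}
Let $L\subseteq\Omega^*$ be accepted by a nondeterministic Turing machine running in polynomial time and linear space. There are a tile system and $k\geq1$ such that, for each $W\geq2$, the words spelt by valid tilings with $W$ columns and $W^k$ rows are exactly the words of length $W$ in $L$.
\end{lemma}

\begin{proof}
By the usual tape reduction and compression, we may assume that the machine has one tape, never leaves the cells of its input (whose two end cells are flagged), keeps the input on a separate track, and halts within $W^k-1$ steps. Let the rows encode successive configurations together with the moves chosen, an accepting configuration being repeated. Correctness of a step is a condition on neighbouring tiles. The side conditions place the end flags and make the bottom row initial and the top row accepting.
\end{proof}

\begin{theorem}[Characterisation of Order Functions]
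\label{thm:main}
For a function $f:\{3,4,\ldots\}\to\mathbb N\cup\{\infty\}$, the following are equivalent:
\begin{itemize}
\item[(i)] $f$ is the order function of some game with a safety objective;
\item[(ii)] $f$ is admissible;
\item[(iii)] $f$ is the order function of a jointly observable two-agent game with a safety objective that both agents observe.
\end{itemize}
\end{theorem}

\begin{proof}
In view of Theorem~\ref{thm:necessity}, we only have to show that (ii) implies (iii). Assume first that $f$ satisfies (A1)--(A3) with the constant $c$.

\emph{Parameters.}
Let $N_0=\tow(c+2)+2$. By induction, $N_j\geq\tow(j+c+2)+2$. Let $D=2^{3c}$, so that $f(n+2)\leq D^n$ for all $n\geq1$. A pair $(n+2,p)$ with $p\leq D^n$ is an input of length $O(n)$ to the machine in (A3). We can therefore choose $B\geq4D^2$ so large that this machine needs at most $B^n$ steps on all such inputs. Consider the language
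\[
L=\{\,0^p\,1\,0^{B^n-p-1}\mid n\geq1,\ f(n+2)\leq p\leq D^n\,\}.
\]
It is accepted nondeterministically in polynomial time and linear space: check the form of the word, compute $n$ and $p$, check that $p\leq D^n$, and run the machine in (A3). Take the tile system and the exponent $k$ from Lemma~\ref{lem:tiles}, and call a tile \emph{marked} if it bears the letter $1$. We use the graph of Section~\ref{subsec:graph} with these $B$, $k$ and $N_0$.

\emph{Constraints.}
Cells answer with tiles. Counters answer $0$, $1$ or $\mathsf{pass}$. Probes answer $\mathsf{pass}$. In addition:
\begin{itemize}
\itemsep0em
\item[(C1)] the cells of each size $n$ form a valid tiling of the rectangle with $B^n$ columns and $B^{kn}$ rows, the wrap-around edges of (E1) being ignored;
\item[(C2)] if $\cell(0,p)$ answers with a marked tile, then neither $\ctr_0(p)$ nor $\ctr_1(p)$ passes;
\item[(C3)] if $p>0$ and $\ctr_b(p)$ answers with a bit, then $\ctr_b(p-1)$ gives the same answer;
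\item[(C4)] $\ctr_b(0)$ answers $b$.
\end{itemize}
The summaries show the sides of the rectangle and the direction of each edge. So all of these are conditions on the labels and answers of adjacent (possibly equal) vertices, and we have a puzzle. We compute its order function by Lemma~\ref{lem:puzzle}.

\emph{Order $f(T)$ is necessary.}
Take a solution of order $j$ up to size $n=T-2$. By (C1), the cells of size $n$ spell a word of $L$. Hence some column $p$ with $f(T)\leq p\leq D^n$ is marked. By (C2)--(C4), the counter $\ctr_b(p)$ of size $n$ answers $b$, for both values of $b$. These two counters must then have different $j$-types. Since $p\leq B^n/2$, Lemma~\ref{lem:counters}(i) gives $j\geq\|p\|=p\geq f(T)$.

\emph{Order $f(T)$ is sufficient.}
Let $j=f(T)$. For each $n$ with $1\leq n\leq T-2$, let the cells of size $n$ answer according to a valid tiling whose marked column is $f(n+2)$. Let $\ctr_b(p)$ answer $b$ if $p\leq j$, and pass otherwise. Conditions (C1), (C3) and (C4) are clear, and (C2) holds because $f(n+2)\leq j$ by monotonicity.

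By Lemma~\ref{lem:counters}(ii), the answer of a counter depends only on its $j$-type. By (A1) we have $T\leq\tow(j+c)$, which is at most $N_0$ if $j=0$ and at most $N_{j-1}$ otherwise. By Lemma~\ref{lem:cells}, the cells of size at most $T-2$ thus have pairwise different $j$-types. So the solution has order $j$, and $\kappa(T)=f(T)$.

\emph{Eventually constant functions.}
Let $f$ be constant from $T_0\geq3$ on. Let $D\geq2$ bound the finite values of $f$, and take $B=4D^2$ and $N_0=T_0$. In the definition of $L$ allow only $n\leq T_0-2$, so that $L$ is finite. Keep only the vertices of size at most $T_0-2$, and add the size to each label. The result is again a puzzle. Lemma~\ref{lem:counters} holds for it with the same proof, and distinct cells have distinct labels. The two arguments above give $\kappa(T)=f(T)$ for $T\leq T_0$. This includes the case $f(T)=\infty$, in which $L$ has no word of length $B^{T-2}$ and there is no solution. Horizons beyond $T_0$ add no vertices, so $\kappa$ is constant from $T_0$ on.
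\end{proof}

\section{Trading knowledge for memory}
\label{sec:memory}

As in Example~\ref{ex:relay}, an agent could pass the counter test by remembering the header it was dealt. We now add a test for which any replacement of knowledge by memory is exponentially expensive.

In a profile of \defstyle{order $j$ with additional memory}, each agent also has a finite set of memory states, with a fixed initial state. Its action is a function of its order-$j$ knowledge and its memory state. Its next memory state is a function of the present one and of its order-$j$ knowledge before and after the round. Both functions may also depend on the number of the round. This covers all finite-memory observation-based strategies of $\G^{j\K}$, and the memory may be designed for the horizon at hand.

Whenever $\kappa(T)$ is finite, order $0$ with $2^{O(T)}$ memory states suffices for $T$ rounds, since each agent can store its view. The next theorem shows that exponentially many states can be necessary already at a constant distance below $\kappa(T)$.

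\begin{theorem}[Knowledge versus Memory]
\label{thm:memory}
Let $f$ be admissible and not eventually constant. There are a game as in Theorem~\ref{thm:main}(iii), with order function $f$, and a constant $c'$ such that the following holds for all sufficiently large $T$. In every $T$-safe profile of order $j\leq f(T)-c'$ with additional memory, each agent has at least $2^T$ memory states.
\end{theorem}

\begin{proof}
Informally, we replace the bit $b$ by the answer to an equality test between two long blocks of digits. The blocks can be read only at the far end of a chain, and an agent that cannot see that far has to remember the first block.

\emph{The puzzle.}
Take $c$, $N_0$, $D$ and $B$ as in the proof of Theorem~\ref{thm:main}. Let $d(n)$ be the least $d\geq2$ with $n\leq N_{d-2}$. From $N_j\geq\tow(j+c+2)$ and (A1) we get
\begin{equation}
\label{eq:d}
d(n)\leq\log^*n+2\qquad\text{and}\qquad d(n)\leq\max(2,f(n+2)).
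\end{equation}
For a numeral $z$ of length $n$ in base $B$, let $\beta_n(z)$ be $1$ if its last $\lfloor n/3\rfloor$ digits repeat the $\lfloor n/3\rfloor$ digits before them, and $0$ otherwise.

Add two tracks to each word of $L$. If the word has length $B^n$ and its mark is at position $p$, the first new track has a \emph{second mark} at position $p-d(n)$ and nowhere else. If $p<d(n)$ there is no second mark. The other new track holds $\beta_n(z)$ at each position $z$. Lemma~\ref{lem:tiles} still applies, and we take the tile system and $k$ for this language.

Add a fourth kind of vertex, the \defstyle{rods}, all with the same header. The body of $\rod(q,z)$ consists of two parallel numerals in base $B$, and its label contains their summaries. The new adjacencies, besides equality, join:
\begin{itemize}
\itemsep0em
\item[(E6)] $\rod(q,z)$ and $\rod(q+1,z)$;
\item[(E7)] $\rod(q,z)$ and $\cell(0,q)$;
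\item[(E8)] $\rod(0,z)$ and $\cell(-1,z)$, where $-1$ denotes the top row.
\end{itemize}
These relations pass to prefixes, and the first digit of the row tells (E7) from (E8), so (P1)--(P3) follow as in Lemma~\ref{lem:local}. Counters and probes have no new neighbours, and Lemmas~\ref{lem:counters}--\ref{lem:cells} hold with the same proofs.

Rods answer $0$, $1$ or $\mathsf{pass}$. We keep (C1)--(C4), which refer to the original mark, and add:
\begin{itemize}
\itemsep0em
\item[(C5)] if the tile at $\cell(0,q)$ bears the second mark, then no $\rod(q,z)$ passes;
\item[(C6)] if $q>0$ and $\rod(q,z)$ answers with a bit, then $\rod(q-1,z)$ gives the same answer;
\item[(C7)] if $\rod(0,z)$ answers with a bit, this is the $\beta$-bit of the tile at $\cell(-1,z)$.
\end{itemize}

\emph{The order function is still $f$.}
The proof that $\kappa(T)\geq f(T)$ is unchanged. For the converse let $j=f(T)$, and let cells, counters and probes answer as before. Let $\rod(q,z)$, of size $n$, answer $\beta_n(z)$ if $q+d(n)\leq j$, and pass otherwise. This satisfies (C5)--(C7).

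Suppose that $q+d(n)\leq j$ and that $\rod(q',z')$, of any size, has the same $j$-type as $\rod(q,z)$. Following predecessors as in Lemma~\ref{lem:counters}(ii), we find that $q'=q$ and that $\rod(0,z)$ and $\rod(0,z')$ have the same $d(n)$-type. Each of these has a unique neighbour that is a cell of the top row, and the two cells have the same $(d(n)-1)$-type. By Lemma~\ref{lem:cells} they coincide, so the two rods coincide. Hence the solution has order $j$.

\emph{The answers that are forced.}
If there are $x_e$ different $e$-types in the puzzle, then $x_{e+1}\leq x_e2^{x_e}\leq2^{2x_e}$. By~\eqref{eq:tower}, there is $c_1$ with $x_e\leq\tow(e+c_1)$ for all $e$. Put $c'=c_1+3$.

Let $T=n+2$ be large, and consider a $T$-safe profile of order $j\leq f(T)-c'$ with additional memory. By Lemma~\ref{lem:puzzle}(ii), its answers form a solution. The tiling of size $n$ has its original mark at some $p$ with $f(T)\leq p\leq D^n$. Since $f(T)\geq2$, it has by~\eqref{eq:d} a second mark, at $q=p-d(n)\geq0$. By (C5)--(C7), both agents answer $\beta_n(z)$ at $\rod(q,z)$, for every $z$ of length $n$.

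\emph{Knowledge of order $j$ retains little of $z$.}
Let $\nu=\lfloor n/3\rfloor$ and $t=n-\nu$. Since $B\geq4D^2$ and $2t\geq n$, we have $q\leq B^t/2$. The prefixes of size $t$ of the above rods are therefore the rods $\rod(q,y)$ of size $t$, and $\|q\|=q$ at this size.

Let $e=\max(0,j-q)$, and suppose that $\rod(0,y)$ and $\rod(0,y')$, of size $t$, have the same $e$-type. We claim that $\rod(q',y)$ and $\rod(q',y')$ have the same $i$-type whenever $i\leq\|q'\|+e$. For $q'=0$ this holds by assumption. For $q'\neq0$ it follows by induction on $i$. Indeed, the labels agree because $y$ and $y'$ have the same summary. The neighbours are the common vertex $\cell(0,q')$ and the rods at positions $q'-1$, $q'$ and $q'+1$, to which the claim for $i-1$ applies.

Taking $q'=q$ and $i=j$, we see that the rods $\rod(q,y)$ of size $t$ have at most $x_e$ different $j$-types. Now $j-q\leq d(n)-c'\leq\log^*n-1-c_1$ by~\eqref{eq:d}. So for large $n$,
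\[
x_e\leq\tow(\log^*n-1)<n.
\]

\emph{Memory must retain the rest.}
Let one of the agents have $m$ memory states. For each word $w$ of $\nu$ digits, consider the moment at which this agent has been dealt the rod $\rod(q,0^{n-2\nu}w)$ of size $t$, with the flag $\mathsf{go}$. By Lemma~\ref{lem:puzzle}(i), its pair of order-$j$ knowledge and memory state takes at most $nm$ values as $w$ varies.

Suppose that $w\neq w'$ give the same pair. Continue both deals with the remaining digits of $q$ and the digits of $w$, and then stop. The current labels agree, so by (P1) all further observations agree. By Lemma~\ref{lem:basic}(ii), so do all further actions, knowledge states and memory states. The agent thus gives the same answer for $z=0^{n-2\nu}ww$ and for $z=0^{n-2\nu}w'w$, although $\beta_n$ differs on these numerals. This contradiction shows that $nm\geq B^\nu$. As $B\geq16$, for large $n$ we obtain
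\[
m\geq 2^{4(n-2)/3}/n\geq2^{n+2}=2^T.\qedhere
\]
\end{proof}

\section{Follow-up discussion}
\label{sec:discussion}

\subsection{The value of one more order}

By Theorem~\ref{thm:main}, each of
\[
\log^*T,\qquad\lceil\log_2T\rceil,\qquad\lceil\sqrt T\rceil,\qquad T-3,\qquad T^{100},\qquad2^T
\]
is the order function of a two-agent game, whereas $\lceil\frac12\log^*T\rceil$ and $2^{T^2}$ are not order functions of any game. With $f(T)=T-3$, order $j$ keeps the team safe for exactly $j+3$ rounds, so one game separates all levels of the hierarchy of~\cite{GGL}. With $f(T)=\log^*T$ one more order exponentiates the time for which the team can hold out, and with $f(T)=2^T$ one more round doubles the order.

In all of these games the team can stay safe forever with perfect recall, by K\"onig's lemma, while no finite order achieves this. Every iteration of the MKBSC is eventually improved upon by a later one.

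\subsection{Computing the order}

The nondeterminism in (A3) has an algorithmic consequence.

\begin{corollary}
There is a fixed two-agent game with a safety objective for which it is 2NEXPTIME-complete to decide, given $T$ and $j$ in binary, whether there is a $T$-safe profile of order $j$.
\end{corollary}

\begin{proof}
By padding, there is a set $X$ of numbers that is 2NEXPTIME-complete in binary notation and such that $T\in X$ can be verified in nondeterministic time $2^{O(T)}$. Let $f(T)=T-1$ if $T\in X$, and $f(T)=T$ otherwise. This function is admissible. In a game realising it, $\kappa(T)\leq T-1$ if and only if $T\in X$. The upper bound is the algorithm in the proof of Theorem~\ref{thm:necessity}.
\end{proof}

In particular, $\mathsf{NE}$ cannot be replaced in (A3) by its deterministic counterpart unless 2EXPTIME equals 2NEXPTIME.

\subsection{Limitations}

The results concern the notion of knowledge computed by the MKBSC in the case (NN), deterministic strategies, and safety objectives. The characterisation says which functions occur, and is not a procedure for finding the growth rate of a given game. In Theorem~\ref{thm:memory} the additional memory is private: it is not built into the locations before the expansions are taken.

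\section{Related work}
\label{sec:related}

\subsection{Higher-order knowledge in finite games}

The subset construction for a single agent is due to Reif~\cite{Reif}. The MKBSC, its iteration and the resulting strategies are from Gurov, Goranko and Lundberg~\cite{GGL}, who credit the construction to Lundberg's earlier thesis. They show that the strategic ability of a team is monotone in the order and give a game in which order~2 is needed. They do not relate the order to the horizon. Lemma~\ref{lem:basic} restates their description of the iterated construction in the form needed here.

The finite representation of depth-$j$ knowledge under perfect recall, with a size bound that is a tower of exponentials, goes back to van der Meyden's $k$-trees~\cite{Meyden}. Condition (A1) is a pumping argument on top of a bound of this kind. Bozzelli, Maubert and Murano~\cite{BMM} determine how the complexity of model checking grows with the alternation of knowledge operators. There the depth is supplied by the formula, whereas here the objective does not mention knowledge and the depth is what the team turns out to need. Berwanger and Mathew~\cite{BM} study games in which common knowledge of the state is regained again and again along every play.

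\subsection{Coordination games and tilings}

The format of our puzzles, in which Nature deals two correlated words and each agent then makes one decision, is that of the consensus game acceptors of Berwanger and van den Bogaard~\cite{BvdB}, who use it to characterise the context-sensitive languages. Making two agents exhibit an exponential tiling by asking them about nearby cells is the method of Bernstein, Givan, Immerman and Zilberstein~\cite{BGIZ}, and the link between teams and nondeterministic time goes back to Peterson and Reif~\cite{PR}. These works ask whether a winning profile exists. What is new here is the exact control over the order of the cheapest one.

The counters are a finite-state, exponentially long version of the chains familiar from coordinated attack~\cite{HM} and the electronic mail game~\cite{Rubinstein}. The recursive addressing in Lemma~\ref{lem:probes} is in the spirit of Stockmeyer's nested counters~\cite{Stockmeyer} and of first-order definitions of quantifier depth $\log^* n+O(1)$~\cite{PSV}. Our version works within one finite game and spends exactly one order per exponential. The last step of Theorem~\ref{thm:memory} is the usual fooling argument for equality.

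\subsection{Other related topics}

A solution of order $j$ is a $j$-round anonymous distributed algorithm on the graph of the puzzle, by the correspondence with modal logic studied by Hella et al.~\cite{Hella}. Our question thus resembles the classification of round complexities of locally checkable problems~\cite{CP}, although the graphs here are generated by a finite automaton and have no identifiers. The appearance of $\mathsf{NE}$ recalls the characterisation of first-order spectra by Jones and Selman~\cite{JS}.

\section{Conclusion}
\label{sec:conclusion}

We have described all the ways in which the order of knowledge needed for safety in a finite game can depend on the horizon $T\geq3$, for the knowledge-based strategies of~\cite{GGL} in the case (NN).

\paragraph{Conclusions}
An order function is non-decreasing. Unless it is eventually constant, it grows at least like $\log^*T$, at most exponentially, and has upper bounds that can be verified in nondeterministic exponential time. There are no other restrictions, and two agents with perfect distributed knowledge already show every possible behaviour. Each behaviour that is not eventually constant also occurs in a game where giving up a fixed number of orders costs exponentially many memory states.

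\paragraph{Future work}
Our games let Nature produce exponentially many histories of each length. It would be interesting to characterise the order functions of games with only polynomially many. Other natural questions are whether the characterisation persists when knowledge is computed relative to the strategy profile, and what replaces it when Nature is random and a small probability of failure is tolerated.

\end{document}
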